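\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Multistage Estimation of the Mean with Bounded Regret under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a mean to precision $\ep$ with confidence $1-\delta$. Let $N$ be the sample size that the central limit theorem prescribes when the variance is known. For any class of distributions whose standardized squares are uniformly integrable, we construct a three-stage scheme which has coverage at least $1-\delta$ for every $\ep$ and takes at most $N+O(1)$ observations on average. A four-stage version needs no prior information and has the same properties, for all small $\ep$, at every distribution with finite positive variance. If the fourth moment is infinite, the expected sample size minus $N$ tends to $-\infty$. For tails of order $t^{-\alpha}$ with $\alpha>2$, the minimax value of this difference is of exact order $-N^{2/\alpha}$.
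\end{abstract}

\tableofcontents

\section{Introduction}

In simulation, randomized computation and learning, an expectation often has to be estimated to a given precision $\ep$ with a given confidence $1-\delta$. If the variance were known, the central limit theorem would prescribe a sample size $N$ of order $\ep^{-2}$. As it is unknown, the sample number $\bn$ must be chosen from the data. Asymptotically efficient rules go back to Chow and Robbins \cite{CR} and N\'adas \cite{Nadas}. Chen \cite{Chen} derived such rules for general precision requirements from an inclusion principle. His distribution-free result \cite[Theorem 4]{Chen} assumes a finite sixth moment and states that, as $\ep\downarrow0$, $\bn/N\to1$ almost surely, $\E[\bn]/N\to1$, and the coverage probability tends to $1-\delta$. For the multistage version \cite[Theorem 8]{Chen}, the limits depend on the grid of sample sizes. Such results do not say whether the level $1-\delta$ is actually reached, or how large the \emph{regret} $\E[\bn]-N$ must be if it is.

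For normal data, Simons \cite{Simons} reached the prescribed level with bounded regret. Woodroofe \cite{Wood} gave second-order expansions, and Hall \cite{Hall} obtained second-order efficiency with three stages. Mukhopadhyay and Datta \cite{MD} gave a distribution-free coverage bound of the form $1-\delta+O(\ep^2)$ under regularity conditions. For the different problem of sequential point estimation, bounded and even negative regret are known under higher moment assumptions \cite{CM,Mart}.

A guarantee for every $\ep$ requires some restriction on the tails \cite{BS,KNR}. Hickernell, Jiang, Liu and Owen \cite{HJLO} obtained one under a kurtosis bound. Kunsch, Novak and Rudolf \cite{KNR} treated general moment ratios, at a cost which is optimal up to constant factors. For fixed sample sizes, valid intervals with the Gaussian width to first order are available under a kurtosis bound \cite{DGG} and under a bound on any moment of order above two \cite{RM}. Hammouda, Minsker and Ndaoud \cite{HMN} found the optimal width up to constant factors under a truncated second moment condition, of the same type as ours.

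In this paper we show that the prescribed level and bounded regret can be had together, with no moment beyond the second and no smoothness of the distribution. To our knowledge this is new. One might expect it to be false, because both the estimation of the variance and the error of the normal approximation ordinarily cost a number of observations proportional to the kurtosis. Our main observation is that downweighting large observations saves an amount proportional to the same truncated fourth moment, and that the saving can be made to exceed these costs together with the cost of the bias. Heavy tails therefore make the regret negative. For power tails we determine how negative it can be.

Downweighting is a standard device of robust mean estimation \cite{Catoni,LV,CRO}. The fact that variance carried by outliers can improve the constant in a deviation bound is used in \cite{GHP}. Our three stages follow the pattern of \cite{Hall}. The removal of prior information uses an idea of Cover \cite{Cover} (see also \cite{DP}), and the lower bound is a Bayesian argument in the tradition of \cite{SW,Bickel}.

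Section 2 formulates the problem. Section 3 gives the three-stage scheme and the main theorem. Section 4 treats the cases of no prior information and of power tails, and Section 5 concludes. All proofs are in the appendices.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $Z$ for a standard normal variable, and $z=\Phi^{-1}(1-\delta/2)$. For an event $E$, the symbol $\E[W;E]$ means $\E[W\one_E]$. An independent copy of $X$ is denoted by $X'$.

\section{Problem Formulation}

Let $X$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and put $Y=(X-\mu)/\sigma$. A sampling scheme observes i.i.d.\ copies of $X$, may use independent random numbers, and stops after $\bn$ observations with an estimate $\hmu$. Given $\ep>0$, $\delta\in(0,1)$ and a positive function $\kappa$ on an open set $\Theta$ containing $\mu$, we require
\[
\Pr(\cC)\ge1-\delta,\qquad\text{where }\ \cC=\{|\hmu-\mu|<\ep\kappa(\mu)\}.
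\]
The benchmark, as in \cite{Chen}, is
\[
N=\frac{z^2\sigma^2}{[\ep\kappa(\mu)]^2}.
\]
We take $\kappa$ twice continuously differentiable. The absolute, relative and mixed criteria of \cite{Chen} correspond to $\kappa=1$, to $\kappa(\mu)=|\mu|$ with $\mu\ne0$, and to $\kappa(\mu)=\max(\varrho,|\mu|)$ with $|\mu|\ne\varrho$. The fourth criterion there is $(1-\ep)\widetilde\mu<\mu<(1+\ep)\widetilde\mu$ with $\mu>0$. For $\ep<1$, the substitution $\widetilde\mu=\hmu/(1-\ep^2)$ turns it into the relative criterion.

\section{Estimation with Guaranteed Coverage}

In this section $\kappa$ maps $\R$ into $[1,2]$. This restriction is removed in Section \ref{sec:free}.

\subsection{A Three-Stage Sampling Scheme}\label{sec:scheme}

The scheme has parameters $A\ge1$, $B\in(0,\infty]$ and $\rho\in(0,\delta/4]$. A finite $B$ is needed only in Section \ref{sec:power}. Let $\tau$ and $\Lambda$ be large constants depending only on $\delta$, and put
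\[
\eta=\tau^{-2},\qquad L=\max\Big\{1,\frac{16}{\delta z^2}\Big\},\qquad m=512\,\lceil A^2\ln(1/\rho)\rceil .
\]
Let $U$ have the symmetric triangular density on $[1,2]$, and let $\zeta$ have density proportional to $x^{-4}\sin^4(x/4)$. They are independent of each other and of the data.

\medskip\noindent\textbf{Stage 1.} Take nine observations and let $c$ be their median. Take further observations $X_1,\dots,X_m$ and define
\[
R(x)=\frac2m\sum_{j=1}^{m/2}\min\Big\{\frac{z^2(X_{2j}-X_{2j-1})^2}{2\ep^2x},\,16A^2\Big\},\qquad x>0.
\]
Let $\bM$ be the least $M\in\{m,2m,4m,\dots\}$ with $R(M)\le U$. Given $\bM=M$, put
\[
k=\Lambda\Big(A^2+\rho M+\frac{m^2}M\Big).
\]
If $k\ge LM$, take $\lceil k\rceil$ new observations, report their average, and stop. Otherwise put
\[
n_1=\frac M{128},\qquad b=\frac{\ep M}{z\sqrt\tau},\qquad \omega=\frac{8A\ep\sqrt M}{z},\qquad
u(y)=\frac{y^2}{b^2}+\one\{|y|>B\},\qquad \psi(y)=\frac y{1+u(y)} .
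\]

\noindent\textbf{Stage 2.} Observe $X_{m+1},\dots,X_{m+n_1}$ and let $\overline X$ be their average. Let $\widehat V$ be the average of
\[
T(y,y')=\tfrac12\,[y\psi(y)+y'\psi(y')]-\psi(y)\psi(y')
\]
over the $n_1/2$ pairs $(y,y')=(X_{2j-1}-c,X_{2j}-c)$ of this stage. Put
\begin{equation}\label{defn}
n=\max\Big\{\Big\lceil\frac{z^2\widehat V}{[\ep\kappa(\overline X)]^2}+k\Big\rceil,\ 2(m+n_1)\Big\}.
\end{equation}

\noindent\textbf{Stage 3.} Observe $X_{m+n_1+1},\dots,X_n$, so that $\bn=n+9$, and report
\[
\hmu=c+\frac1n\Big[\sum_{i=1}^n\psi(X_i-c)+\omega\zeta\Big].
\]

The number $\bM$ estimates $N$ within a constant factor. Since $m$ will grow as $\ep\downarrow0$, bounded regret requires that $X_1,\dots,X_m$ be used again in $\hmu$. The random threshold $U$ makes this reuse harmless. The term $\omega\zeta$ removes lattice effects.

\subsection{Characteristics of the Sampling Scheme}

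We make the following assumptions.
\begin{enumerate}
\item[(i)] $\E[Y^2;|Y|>A]\le\eta$.
\item[(ii)] $\sigma\sup|\kappa'|\le A$ and $\sigma^2\sup|\kappa''|\le A^2$.
\item[(iii)] $N\Pr\{|X-\mu|>B/2\}\le\eta$.
\end{enumerate}
For absolute error and $B=\infty$, only (i) remains. Every distribution with finite variance satisfies (i) for some $A$, and one $A$ serves a whole class if $Y^2$ is uniformly integrable over it. Define
\[
S=\E[Y^2\min(Y^2,N)]+N\,\E[Y^2;|X-\mu|>2B],\qquad \cR=A^2+\rho N+\frac{m^2}{N+m}.
\]

\begin{theorem}\label{main}
For every $\delta\in(0,1)$ there are constants $\tau,\Lambda,C_\delta$, depending only on $\delta$, such that the scheme has the following properties for every $\ep>0$ and every distribution satisfying {\rm(i)--(iii)}.
\begin{description}
\item[Property (I):] $\Pr(\cC)\ge1-\delta+\rho$.
\item[Property (II):] $\E[\bn]\le N-S/80+C_\delta\cR$.
\item[Property (III):] Fix the distribution, $A$, $\kappa$ and $B=\infty$. If $\ep\downarrow0$, $\rho\to0$ and $\ep^2\ln\rho\to0$, then $\bn/N\to1$ almost surely, $\E[\bn]/N\to1$ and $\Pr(\cC)\to1-\delta$.
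\end{description}
\end{theorem}

The proof is given in Appendix \ref{app:main}. As an illustration, take $\kappa=1$, $B=\infty$ and $\rho=\min(\delta/4,\ep^3)$. Under (i) alone, the coverage exceeds $1-\delta$ for every $\ep$, and
\[
\limsup_{\ep\downarrow0}\,(\E[\bn]-N)\le C_\delta A^2-\frac{\E[Y^4]}{80},
\]
where the right side may be $-\infty$. This applies to the class $\E|Y|^p\le K_p$ of \cite{HJLO,KNR} for every $p>2$, with $A=(K_p/\eta)^{1/(p-2)}$.

\section{The Role of Prior Information}

\subsection{Using No Prior Information}\label{sec:free}

The distribution-free rules of \cite{Chen} require no knowledge of the tails. One more stage gives our scheme the same feature.

\begin{theorem}\label{free}
Let $\kappa$ be positive and twice continuously differentiable on an open set $\Theta$. There is a four-stage scheme, depending only on $\ep,\delta,\kappa$, such that for every distribution with $\mu\in\Theta$ and $0<\sigma^2<\infty$,
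\[
\Pr(\cC)\ge1-\delta\quad\text{for all sufficiently small }\ep,
\]
and
\[
\E[\bn]\le N-\tfrac1{80}\,\E[Y^2\min(Y^2,N)]+O(1)\qquad\text{as }\ep\downarrow0 .
\]
Moreover, $\bn$ is bounded for each $\ep$, $\bn/N\to1$ almost surely, $\E[\bn]/N\to1$ and $\Pr(\cC)\to1-\delta$.
\end{theorem}

The scheme is constructed in Appendix \ref{app:free}. For the criteria of Section 2, it retains the limits of \cite[Theorem 4]{Chen} with two moments in place of six. It also reaches the prescribed level, and replaces the upper bound $o(N)$ on the regret by $O(1)$.

\subsection{Using a Power Bound on the Tails}\label{sec:power}

Let $\kappa=1$, $\alpha>2$ and $K_0\ge e^22^\alpha$. Let $\mathcal Q$ be the class of distributions with
\[
K_0^{-1}t^{-\alpha}\le\Pr\{|X-\mu|>t\}\le K_0t^{-\alpha}\qquad\text{for all }t\ge1 .
\]
Define the minimax regret $r^*(\ep)=\inf\sup_{\mathcal Q}(\E[\bn]-N)$. The infimum is over all sampling schemes, including fully sequential ones, with $\Pr(\cC)\ge1-\delta$ throughout $\mathcal Q$.

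\begin{theorem}\label{power}
There is a constant $C=C(\alpha,K_0,\delta)$ such that, for all sufficiently small $\ep$,
\[
-C\,\ep^{-4/\alpha}\le r^*(\ep)\le-C^{-1}\ep^{-4/\alpha}.
\]
The upper bound is achieved by the three-stage scheme of Section \ref{sec:scheme}.
\end{theorem}

The proof is given in Appendix \ref{app:power}. Since $N$ is of order $\ep^{-2}$ uniformly on $\mathcal Q$, the optimal saving is of order $N^{2/\alpha}$.

\section{Concluding Remarks}

We have shown that a finite variance suffices to reach a prescribed confidence level with bounded regret, and that heavy tails allow an unbounded saving, whose minimax order we found for power tails.

Our estimator is randomized and is not the sample mean. The constants are large and have not been optimized, so the results describe what is attainable and are not a practical recommendation. The threshold for $\ep$ in Theorem \ref{free} depends on the distribution, whereas Theorems \ref{main} and \ref{power} give uniform bounds. We have not determined the best dependence on $A$ in Theorem \ref{main}, or the sharp constant in Theorem \ref{power}.

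\appendix

\section{Normal Approximations}

The two lemmas below use the classical methods of Esseen and Lindeberg. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean zero, variance $v\in[\frac34,2]$, and third and fourth moments $\mu_3$ and $\mu_4<\infty$. Then $\mu_4\ge\frac9{16}$ and $\E|\xi_1|^3\le\sqrt{2\mu_4}$.

\begin{lemma}\label{edge}
Let $\omega\ge1$, and suppose that $|\E e^{is\xi_1}|\le e^{-s^2/4}$ for $|s|\le1/\omega$. Then, for $j\ge2$ and all $x$, with an absolute implied constant,
\[
\Pr\{\xi_1+\dots+\xi_j+\omega\zeta\le x\sqrt{jv}\}=\Phi(x)-\frac{\mu_3\,\varphi''(x)}{6v^{3/2}\sqrt j}+O\Big(\frac{\mu_4+\omega^2}j\Big).
\]
\end{lemma}

\begin{proof}
Let $f(s)=\E e^{is\xi_1}$, $f_0(s)=e^{-vs^2/2}$ and $F(s)=f_0(s)^j[1+j\mu_3(is)^3/6]$. Taylor's formula gives $|f-f_0|\le C\sqrt{\mu_4}|s|^3$ and $|f-f_0-\mu_3(is)^3/6|\le C\mu_4s^4$. For $|s|\le1/\omega$ we also have
\[
|f^j-f_0^j-jf_0^{j-1}(f-f_0)|\le j^2|f-f_0|^2e^{-(j-2)s^2/4}.
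\]
Together with $1-f_0\le s^2$, these bounds give
\[
|f^j-F|\le C\mu_4(js^4+j^2s^6)e^{-js^2/4},\qquad|s|\le1/\omega .
\]
The characteristic function $\chi$ of $\zeta$ vanishes outside $[-1,1]$, because it is a multiple of the fourfold convolution of $\one_{[-1/4,1/4]}$. As $\zeta$ is symmetric with finite variance, $|1-\chi(s)|\le C\min(s^2,|s|)$. By Fourier inversion, the error in the lemma is at most
\[
\int_{|s|\le1/\omega}\frac{|f^j-F|}{|s|}\,ds+\int_\R\frac{|1-\chi(\omega s)|\,|F(s)|}{|s|}\,ds\le\frac{C(\mu_4+\omega^2+\omega\sqrt{\mu_4})}{j}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lind}
Let $n_1\le N$ be a positive even integer, let $x_1=N^{-1/2}\sum_{i\le n_1}\xi_i$, and let $Z_1$ be centered normal with the variance of $x_1$. Let $\Delta$ be the average of $\Delta_1,\dots,\Delta_{n_1/2}$, where the triples $(\xi_{2j-1},\xi_{2j},\Delta_j)$ are i.i.d.\ and $\E\Delta_1=0$. Suppose that $\mu_4+\E\Delta_1^2=O(N\gamma^2)$. Then there are numbers $a_1,a_2=O(\gamma)$ such that, whenever the derivatives of $f$ of orders $0,\dots,6$ are $O(1)$,
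\begin{align}
\E f(x_1)&=\E f(Z_1)+O(\gamma),\label{l1}\\
\E f(x_1)&=\E f(Z_1)+a_1\E f'''(Z_1)+O(\gamma^2),\label{l2}\\
\E[\Delta f(x_1)]&=a_2\E f'(Z_1)+O(\gamma^2).\label{l3}
\end{align}
\end{lemma}

\begin{proof}
Replace the $\xi_i$, one at a time, by normal variables with the same mean and variance. Each replacement changes $\E f$ by $O(\sqrt{\mu_4}N^{-3/2})=O(\gamma/N)$, which proves \eqref{l1}. The estimate remains true if some summands are already normal. It also remains true if one or two summands are deleted, since a deletion costs $O(1/N)=O(\gamma)$.

With one more Taylor term, the $i$th replacement lowers $\E f$ by $\mu_3N^{-3/2}\E f'''(x^{(i)})/6+O(\mu_4N^{-2})$, where $x^{(i)}$ is the normalized sum of the other summands. Applying \eqref{l1} to $f'''$ gives \eqref{l2} with $a_1=n_1\mu_3N^{-3/2}/6$.

Finally, let $x^-$ be $x_1$ without its first two summands. By symmetry and Taylor's formula,
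\[
\E[\Delta f(x_1)]=\E[\Delta_1f(x_1)]=a_2\E f'(x^-)+O\big(N^{-1}\E[|\Delta_1|(\xi_1+\xi_2)^2]\big),
\]
where $a_2=N^{-1/2}\E[\Delta_1(\xi_1+\xi_2)]$. The Cauchy--Schwarz inequality and \eqref{l1} now give \eqref{l3}.
\end{proof}

\section{Analysis of the First Stage and of the Function $\psi$}

The following conventions hold in this appendix and the next. Replacing $X,\ep,B,\kappa(x)$ by $Y,\ep/\sigma,B/\sigma,\kappa(\mu+\sigma x)$, we assume that $\mu=0$ and $\sigma=1$. We take $\tau$ above a sufficiently large absolute constant, and $\Lambda\ge2^{14}L$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\delta$. In particular, \emph{they do not depend on $\tau$ or $\Lambda$}.

Put $N'=z^2/\ep^2$, so that $N\le N'\le4N$. Call a grid value $M$ \emph{good} if $N'/8<M\le\max(m,4N')$, and \emph{bad} otherwise. Let $\cM$ be the set of good values with $k<LM$. For $M\in\cM$ we have $m<M/128$, and hence $M\le4N'$. Thus $\cM$ has at most five elements, and each of them satisfies
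\begin{equation}\label{sizes}
\begin{gathered}
\frac N8<M\le16N,\qquad A^2\le m\le\frac N8,\qquad \frac N{1024}\le n_1\le\frac N8,\qquad k\le16LN,\\
\frac N{64\tau}\le b^2\le\frac{64N}\tau,\qquad 2A\le\omega\le16A .
\end{gathered}
\end{equation}

\begin{lemma}\label{pilot}
{\rm(a)} $\Pr\{\bM\text{ is bad}\}\le\rho$ and $\E[\bM;\bM\text{ is bad}]\le C\rho N$.

{\rm(b)} Let $M\in\cM$ and $x_0=N^{-1/2}\sum_{i\le m}h(X_i)$, where $\E h(X)=0$ and $\E h(X)^2\le2$. Then
\[
\big|\E[x_0;\bM=M]\big|\le CA/\sqrt N,\qquad\big|\E[x_0^2-\E x_0^2;\bM=M]\big|\le CA^2/N .
\]
\end{lemma}

\begin{proof}
(a) Put $\lambda=m/(32A^2)\ge16\ln(1/\rho)$. Then $\lambda R(x)$ is a sum of independent variables with values in $[0,1]$. For any interval $I$,
\begin{equation}\label{pair}
\E[\tfrac12(X-X')^2;X,X'\in I]=\Pr\{X\in I\}\,\E[X^2;X\in I]-(\E[X;X\notin I])^2 .
\end{equation}
For $I=[-A,A]$ this is at least $(1-\eta)^2-\eta^2\ge\frac12$, by (i). Hence $\E R(N'/8)\ge4$. Also $\E R(2^jN')\le2^{-j}$. Chernoff's bounds give, for $j\ge1$,
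\[
\Pr\{R(N'/8)\le2\}\le e^{-\lambda/2}\le\rho^8,\qquad
\Pr\{R(2^jN')>1\}\le\big(2^{-j}e^{1-2^{-j}}\big)^\lambda\le(5/6)^{j\lambda}\le\rho^{2j}.
\]
Since $R$ is non-increasing and $1\le U\le2$, we get $\Pr\{\bM\le N'/8\}\le\rho^8$ and $\Pr\{\bM>\max(m,2^{j+1}N')\}\le\rho^{2j}$. As $\rho\le\frac14$, both assertions follow.

(b) The function $w(r)=\Pr\{U\ge r\}$ has a bounded Lipschitz derivative. Since $M>m$,
\[
\Pr\{\bM=M\mid X_1,\dots,X_m\}=w(R(M))-w(R(M/2)).
\]
Let $R$ denote either $R(M)$ or $R(M/2)$, so that $\E R\le16$. Grouping the observations in pairs, write $\widetilde R=R-\E R=\sum r_j$ and $x_0=\sum s_j$, where the $(r_j,s_j)$ are independent and centered. With $d=32A^2/m\le1$, we have $|r_j|\le d$, $\E\widetilde R^2\le16d$ and $d\,\E x_0^2\le64A^2/N$. Thus $|\E[w(R)x_0]|\le C\,\E|\widetilde Rx_0|\le CA/\sqrt N$. Furthermore,
\[
|\E[\widetilde Rx_0^2]|=\Big|\sum\E[r_js_j^2]\Big|\le d\,\E x_0^2,\qquad
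\E[\widetilde R^2x_0^2]\le\sum\E[r_j^2s_j^2]+3\,\E\widetilde R^2\,\E x_0^2\le49d\,\E x_0^2 .
\]
The second bound now follows from $w(R)=w(\E R)+w'(\E R)\widetilde R+O(\widetilde R^2)$.
\end{proof}

Put $q=A^2(1+|c|)^6$. Call $c$ \emph{admissible} if $|c|\le B/2$ and $q\le N/\tau^4$. Note that $c$ and $\bM$ are independent.

\begin{lemma}\label{median}
We have $\E(1+|c|)^8\le C$ and $\E[1+c^2;c\text{ is not admissible}]\le C\tau^4A^2/N$.
\end{lemma}

\begin{proof}
At least five of the nine observations $X_1^*,\dots,X_9^*$ have absolute value at least $|c|$. Hence $\Pr\{|c|>x\}\le126x^{-10}$, which gives the first bound. For the same reason, the variable in the second bound is at most
\[
(1+c^2)\tau^4q/N+\sum_{i\ne j}(1+X_i^{*2})\one\{|X_j^*|>B/2\}.
\]
Take expectations and use (iii).
\end{proof}

Now fix $M\in\cM$ and an admissible $c$. Write $y=X-c$, $u=u(y)$ and $\psi=\psi(y)$, and define
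\begin{gather*}
\beta=\E[u\psi],\qquad \Gamma=\E[u\psi^2],\qquad g=\E[uy\psi],\qquad K=\E[y^2\psi^2],\\
v=\operatorname{Var}\psi,\qquad V=\E\,T(X-c,X'-c),\qquad
\gamma^2=\frac{K+A^2}N+N\beta^2+\frac{m^2}{N^2}.
\end{gather*}
The approximation errors in the coverage probability will be $O(\gamma^2)$, while $\Gamma$ will be a safety margin. Part (b) of the next lemma compares the two and is the key step.

\begin{lemma}\label{weights}
The following statements hold.
\begin{enumerate}
\item[\rm(a)] $\E\psi=-c-\beta$, \ $V=v+\Gamma=1-g-2c\beta-\beta^2$, and $0\le\Gamma\le g$.
\item[\rm(b)] $\gamma^2\le C(\Gamma/\tau+\tau^2q/N)+m^2/N^2$. Moreover, $\gamma\le1$ and $V\le2$.
\item[\rm(c)] $v\ge\frac34$, and $|\E e^{is\psi}|\le e^{-s^2/4}$ for $|s|\le1/\omega$.
\item[\rm(d)] $Ng\ge S/40-q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $y-\psi=u\psi$, $V=\E[y\psi]-(\E\psi)^2$, $\E y^2=1+c^2$ and $\psi^2\le y\psi$.

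(b) Since $y^2\le b^2u$, we have $K\le b^2\Gamma\le64N\Gamma/\tau$. Put $a=A+2|c|$ and split $u=u_1+u_2$, where $u_1=b^{-2}y^2\one\{|y|\le a\}$. If $|y|>a$, then $|X|>A$ and $|y|\le2|X|$. If $|y|>B$, then $|X|>B/2$. By (i), (iii) and \eqref{sizes},
\[
\E[y^2;|y|>a]\le4\eta,\qquad \E u_2\le\frac{4\eta}{b^2}+\frac\eta N\le\frac C{\tau N}.
\]
It follows that
\[
|\E[u_1\psi]|\le\frac{a(1+c^2)}{b^2}\le\frac{C\tau\sqrt q}N,\qquad
(\E[u_2\psi])^2\le\E[u_2]\,\E[u_2\psi^2]\le\frac{C\Gamma}{\tau N}.
\]
This proves the first assertion. Next, by admissibility,
\[
\Gamma\le g=\E\Big[\frac{y^2u}{1+u}\Big]\le4\eta+a^2\Big(\frac{1+c^2}{b^2}+\frac\eta N\Big)\le\frac C{\tau^2}.
\]
Thus $N\beta^2\le C\tau^{-2}$, $\gamma^2\le C\tau^{-2}+\frac1{64}\le1$, and $V\le1+c^2/N+N\beta^2\le2$.

(c) Let $I=\{x:|x|\le\min(A,B/2)\}$. For $j=0,1,2$ we have $\E[|X|^j;X\notin I]\le\eta+A^2\eta/N\le2\eta$, so \eqref{pair} is at least $1-4\eta$. On $I-c$ we have $u(y)=y^2/b^2\le64\tau^{-3}$. The derivative of $\psi$ there is $(1-u)/(1+u)^2$, which lies in $[0.9,1]$. Consequently $D=\psi(X-c)-\psi(X'-c)$ satisfies
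\[
\E[D^2/2;X,X'\in I]\ge0.81(1-4\eta)\ge\tfrac34,
\]
and so $v\ge\frac34$. If $X,X'\in I$ and $|s|\le1/\omega$, then $|sD|\le1$ and $1-\cos sD\ge s^2D^2/3$. Therefore $|\E e^{is\psi}|^2=\E\cos sD\le1-s^2/2$.

(d) We have $b^2\le N$ and $u/(1+u)\ge\frac12\min(u,1)$. Hence both $\E[y^2\min(y^2,N)]$ and $N\E[y^2;|y|>B]$ are at most $2Ng$. If $|X|\ge2|c|$, then $|X|\le2|y|$. If $|X|>2B$, then in addition $|y|>B$. Thus $S\le32Ng+16c^4+8Ng$, and $c^4\le q$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}

All three properties rest on the following expansions.

\begin{lemma}\label{expand}
Let $M\in\cM$, let $c$ be admissible, and put $t_0=V+k/N$. Then
\begin{align}
\E[n\mid\text{Stage 1}]&=Nt_0+O(N\gamma^2)\qquad\text{on }\{\bM=M\},\label{en}\\
\Pr\{\cC,\ \bM=M\mid c\}&=\big[2\Phi\big(z\sqrt{t_0/v}\,\big)-1\big]\Pr\{\bM=M\}+O(\gamma^2).\label{cov}
\end{align}
\end{lemma}

\begin{proof}
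With $\psi$ defined by the fixed value $M$, let $\xi_i=\psi(X_i-c)-\E\psi$. Given $c$, these variables are i.i.d. Their moments satisfy $v\in[\frac34,2]$, $\mu_4\le16K$ and $\mu_3/\sqrt N=O(\gamma)$. Put
\[
x_0=\frac1{\sqrt N}\sum_{i=1}^m\xi_i,\qquad x_1=\frac1{\sqrt N}\sum_{i=m+1}^{m+n_1}\xi_i,\qquad
t=\frac nN,\qquad t_1=\frac{m+n_1}N,\qquad\theta=\sqrt N\beta .
\]
Then $t_1\le\frac14$, $\frac34\le t_0\le C$ and $|\theta|\le\gamma$. Until Step 4 we condition on Stage 1, with $\bM=M$.

\emph{Step 1: the sample size.} Let $\lambda(x)=\kappa(0)^2/\kappa(x)^2$. By (ii), $\lambda'=O(A)$ and $\lambda''=O(A^2)$. The quantity rounded up in \eqref{defn} is $N\widehat V\lambda(\overline X)+k$. Define
\[
\Delta=\widehat V-V+V\lambda'(0)\overline X,\qquad Q=|\widehat V-V|+A|\overline X| .
\]
Since $0\le T(y,y')\le y\psi(y)+y'\psi(y')$, we have $\E T^2\le4K$. Thus $\E Q^2=O(\gamma^2)$, $\Delta=O(Q)$, and $\Delta$ has the form required in Lemma \ref{lind}. Taylor's formula gives
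\begin{equation}\label{tlin}
t=t_0+\Delta+O(Q^2+1/N).
\end{equation}
Here the second entry of the maximum in \eqref{defn} is inactive when $Q$ is below a small constant, because $2t_1\le\frac12$. For larger $Q$ it changes $t$ by at most $\frac12=O(Q^2)$. Taking expectations in \eqref{tlin} proves \eqref{en}.

\emph{Step 2: averaging over Stage 3.} As $\ep\kappa(0)=z/\sqrt N$ and $\E\psi=-c-\beta$, the event $\cC$ is
\[
\Big|N^{-1/2}\Big(\sum_{i\le n}\xi_i+\omega\zeta\Big)-t\theta\Big|<zt .
\]
Define
\[
H(x,t)=\Pr\big\{|x+\sqrt{v(t-t_1)}\,Z|<zt\big\},\qquad H^*(x,t)=\tfrac16(t-t_1)\,\partial_x^3H(x,t).
\]
Stage 3 contains at least $n_1\ge N/1024$ observations. By Lemmas \ref{edge} and \ref{weights}(c), the probability of $\cC$ given the first two stages is
\[
H(x-t\theta,t)+\mu_3N^{-1/2}H^*(x-t\theta,t)+O(\gamma^2),\qquad x=x_0+x_1 .
\]
If $Q$ is below a small constant, then $\frac12\le t\le C$. In this range the derivatives of $H$ of any fixed order are bounded uniformly in $x$. By \eqref{tlin} and Taylor's formula, the conditional probability equals
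\begin{equation}\label{taylor}
H(x,t_0)-t_0\theta\,\partial_xH(x,t_0)+\Delta\,\partial_tH(x,t_0)+\mu_3N^{-1/2}H^*(x,t_0)+O(\gamma^2+Q^2).
\end{equation}
This also holds for larger $Q$, since then the probability and all displayed terms are $O(1+Q)=O(Q^2)$.

\emph{Step 3: averaging over Stage 2.} Apply \eqref{l2} to the first term of \eqref{taylor}, \eqref{l1} to the second and fourth, and \eqref{l3} to the third. The functions $H$ and $\partial_tH$ are even in $x$, and convolution with a centered normal law preserves parity. Hence
\[
\Pr\{\cC\mid\text{Stage 1}\}=\Psi(x_0,\,vt_0-vm/N)+J(x_0)+O(\gamma^2),\qquad
\Psi(x,s)=\Pr\{|x+\sqrt s\,Z|<zt_0\},
\]
where $J$ is odd, depends only on $c$ and $M$, and has first and second derivatives $O(\gamma)$. In particular, $J(x_0)=J'(0)x_0+O(\gamma^2+x_0^4)$. The function $\Psi$ is even in $x$ and satisfies $\partial_s\Psi=\frac12\partial_x^2\Psi$. Expanding it at $(0,vt_0)$ and using $m/N\le\gamma$, we obtain
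\begin{equation}\label{stage1}
\Pr\{\cC\mid\text{Stage 1}\}=\Psi(0,vt_0)+J'(0)\,x_0+\tfrac12\partial_x^2\Psi(0,vt_0)\,(x_0^2-vm/N)+O(\gamma^2+x_0^4).
\end{equation}

\emph{Step 4: averaging over Stage 1.} Given only $c$, we have $\E x_0^2=vm/N$ and
\[
\E x_0^4\le3(vm/N)^2+m\mu_4/N^2=O(\gamma^2).
\]
Integrate \eqref{stage1} over $\{\bM=M\}$. By Lemma \ref{pilot}(b) and $A/\sqrt N\le\gamma$, the second and third terms contribute $O(\gamma^2)$. This proves \eqref{cov}.
\end{proof}

\subsection{Proof of Property (I)}

If $\bM$ is good and not in $\cM$, then $k\ge LN/8$. By Chebyshev's inequality, the conditional probability that $\cC$ fails is then at most $N/(z^2k)\le\delta/2$. If $\cM$ is empty, this gives $\Pr(\cC)\ge1-\delta/2-\rho\ge1-\delta+\rho$.

Otherwise fix $M_0\in\cM$ and an admissible $c$, and let $\Gamma_0$ and $k_0$ correspond to $M_0$. When $M_0$ is replaced by another element of $\cM$, the quantities $k$ and $u(y)$ change by bounded factors. So does $u/(1+u)^2$, and hence so does $\Gamma=\E[y^2u/(1+u)^2]$. For $M\in\cM$ we have $t_0-v=\Gamma+k/N$ and $1\le t_0/v\le C$. Therefore
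\[
2\Phi\big(z\sqrt{t_0/v}\,\big)-1\ge1-\delta+C^{-1}(\Gamma_0+k_0/N).
\]
Since $\Gamma_0+k_0/N\le2+16L$, we may enlarge $C$ so that the right side is at most $1-\delta/2$. It then also bounds from below the conditional coverage for good values outside $\cM$. Summing over the good values, and using \eqref{cov} and Lemmas \ref{pilot}(a) and \ref{weights}(b), we get
\[
\Pr\{\cC\mid c\}\ge1-\delta-\rho+\frac1C\Big(\Gamma_0+\frac{k_0}N\Big)-C\Big(\frac{\Gamma_0}\tau+\frac{\tau^2q}N+\frac{m^2}{N^2}\Big).
\]
Choose $\tau$ so large that the two terms in $\Gamma_0$ have a nonnegative sum, and that $C/\tau\le\frac12$ in \eqref{cost} below. Averaging over $c$ by Lemma \ref{median} gives
\[
\Pr(\cC)\ge1-\delta-\rho+\frac{k_0}{CN}-C\Big(\frac{\tau^4A^2}N+\frac{m^2}{N^2}\Big).
\]
By \eqref{sizes}, $k_0/N\ge\frac\Lambda{16}(A^2/N+\rho+m^2/N^2)$. Property (I) follows on choosing $\Lambda$ large in terms of $\delta$ and $\tau$.

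\subsection{Proof of Property (II)}

Let $C'$ denote constants which may depend on $\delta,\tau,\Lambda$. For good $M$ we have $\max(m,N/8)\le M\le m+16N$. Since $\rho m\le CA^2$, this gives $k\le C'\cR$. We distinguish three cases.

First, suppose that $\bM\in\cM$ and $c$ is admissible. By Lemma \ref{weights}(a), $NV\le N-Ng+c^2+N^2\beta^2$. Hence \eqref{en} and Lemma \ref{weights}(b) give
\begin{equation}\label{cost}
\E[\bn\mid\text{Stage 1}]\le N-Ng+k+C\big(N\Gamma/\tau+\tau^2q+m^2/N\big).
\end{equation}
As $\Gamma\le g$ and $C/\tau\le\frac12$, Lemma \ref{weights}(d) bounds this by $N-S/80+C'(q+\cR)$.

Second, suppose that $\bM$ is good and not in $\cM$. Then $m\le\bM\le k$, so $\bn\le10+2k\le C'\cR$.

Third, suppose that $\bM$ is bad, or that $\bM\in\cM$ and $c$ is not admissible. We always have $k\le3\Lambda\bM$ and $\E T\le1+c^2$, and so
\[
\E[\bn\mid\text{Stage 1}]\le C'[N(1+c^2)+\bM].
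\]
By Lemmas \ref{pilot}(a) and \ref{median} and the independence of $c$ and $\bM$, this case contributes at most $C'(\rho N+A^2)$ to $\E[\bn]$.

Since $\E q\le CA^2$ and $S\le2N$, adding the three contributions proves Property (II).

\subsection{Proof of Property (III)}

Here $m\to\infty$ and $m=o(N)$. For small $\ep$, every good value lies in $\cM$, and for these values $k/N\to0$ and $b\to\infty$. Each fixed $c$ is eventually admissible, and $\Gamma\le g\to0$ by dominated convergence. Thus $\gamma\to0$ and $t_0/v\to1$, and \eqref{cov} yields $\Pr(\cC)\to1-\delta$.

The summands of $R(N'/8)$ and $R(2N')$ do not depend on $\ep$. By the strong law, almost surely $\bM$ is good for all small $\ep$. For $b\ge b_0$,
\[
|T(y,y')-\tfrac12(y-y')^2|\le3[h(y)+h(y')],\qquad h(y)=y^2\min(1,y^2/b_0^2),
\]
and, given $c$, $\E h(X-c)\to0$ as $b_0\to\infty$. Since $m=o(n_1)$, the strong law gives $\widehat V\to1$ and $\overline X\to0$. Hence $\bn/N\to1$ almost surely. Fatou's lemma and Property (II) then give $\E[\bn]/N\to1$. \qed

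\section{Proof of Theorem \ref{free}}\label{app:free}

\subsection{Construction of the Scheme}

A \emph{label} consists of two positive integers $i,j$ and an interval $[a,a']\subset\Theta$ with rational endpoints on which $\max\kappa<2\min\kappa$. Enumerate the labels. With $D=\frac12(X-X')^2$, call a label \emph{true} if $\E h\le0$ for each of the five variables
\[
h=a-X,\quad X-a',\quad D-i,\quad \frac1i-\min(D,1),\quad (2D-j^2)_+-\frac\eta{2i}.
\]
Each $h$ is integrable and has a square-integrable negative part $h^-$. Every distribution in the theorem has a true label: choose the interval, then $i$, then $j$.

For each label choose $\kappa_0>0$ and a $C^2$ function $\widetilde\kappa:\R\to[1,2]$, with bounded first and second derivatives, such that $\kappa=\kappa_0\widetilde\kappa$ on $[a,a']$. Choose $A\ge j\sqrt{2i}$ with $\sqrt i\sup|\widetilde\kappa'|\le A$ and $i\sup|\widetilde\kappa''|\le A^2$. The \emph{scheme of the label} is that of Section \ref{sec:scheme} with precision $\ep\kappa_0$, function $\widetilde\kappa$, this $A$, $B=\infty$ and $\rho=\min(\delta/4,\ep^{5/2})$.

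If the label is true, this scheme has the required $N$ and $\cC$, and $1/i\le\sigma^2\le i$. Thus (ii) holds and $A^2\sigma^2\ge2j^2$. By Jensen's inequality,
\[
\E[(X-\mu)^2;|Y|>A]\le2\,\E((X-\mu)^2-j^2)_+\le2\,\E(2D-j^2)_+\le\eta\sigma^2 .
\]
So (i) holds as well, and Theorem \ref{main} applies.

The four-stage scheme first observes $r=\lceil1/\ep\rceil$ pairs. It accepts a label if, for each of its five variables $h$, the sample average of $h$ clipped to $[-r^{1/4},r^{1/4}]$ is at most $r^{-1/8}$. It selects the first accepted label among the first $r$, or the first label if none is accepted. It then runs the scheme of that label from the beginning of the \emph{same} sequence of observations. If that scheme asks for more than $\ep^{-5}$ observations in all, sampling stops and $0$ is reported. Thus $\bn\le\max(2r,\ep^{-5})$.

\subsection{Verification of the Properties}

Fix the distribution, on which constants may now depend, and let $\ell$ be its first true label. If $\E h\le0$, the clipped variable has mean at most $r^{-1/4}\E(h^-)^2$. If $\E h>0$, its mean tends to $\E h$. Apply Hoeffding's inequality to the finitely many labels up to $\ell$. It shows that the probability $p_r$ of selecting a label other than $\ell$ is at most $C\exp(-r^{1/4}/C)$.

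Let $\bn^*$ be the sample number of the uninterrupted scheme of $\ell$, run on the same sequence. By Property (II) and Markov's inequality, $\Pr\{\bn^*>\ep^{-5}\}=O(\ep^3)$. The two schemes therefore report the same estimate except with probability $p_r+O(\ep^3)=o(\rho)$. Properties (I) and (III) give both assertions on coverage.

If $\ell$ is selected, then $\bn\le\max(2r,\bn^*)$. Also $\bn^*\ge\bM/64$, which exceeds $2r$ for small $\ep$ unless $\bM$ is bad. Hence
\[
\E[\bn]\le\E[\bn^*]+2r\rho+(2r+\ep^{-5})p_r=\E[\bn^*]+o(1).
\]
Since $\cR=A^2+o(1)$, Property (II) gives the bound on $\E[\bn]$. Finally, $\sum_rp_r<\infty$. By the Borel--Cantelli lemma and Property (III), almost surely $\bn=\bn^*$ for all small $\ep$, and $\bn/N\to1$. Fatou's lemma and the upper bound give $\E[\bn]/N\to1$. \qed

\section{Proof of Theorem \ref{power}}\label{app:power}

In this appendix constants depend on $\alpha,K_0,\delta$, and $\ep$ is small.

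\subsection{Proof of the Upper Bound}

On $\mathcal Q$ we have $K_0^{-1}\le\sigma^2\le C$, and $Y^2$ is uniformly integrable. Thus (i) holds with a common $A$. Take $\rho=\ep^2$ and $B=C_1\ep^{-2/\alpha}$, with $C_1$ so large that (iii) holds on $\mathcal Q$. Then $\cR\le C$, while
\[
S\ge z^2\ep^{-2}K_0^{-1}(2B)^{2-\alpha}\ge C^{-1}\ep^{-4/\alpha}.
\]
The bound follows from Theorem \ref{main}.

\subsection{Proof of the Lower Bound}

\emph{Step 1: a family in $\mathcal Q$.} Put $b=\ep^{-2/\alpha}$ and $h=\ep b$, so that $h\to0$. Let $F_0$ be the symmetric law with $\Pr\{|X|>t\}=t^{-\alpha}$ for $t\ge1$, and let $W$ be $X$ clipped to $[-b,b]$. For $|\theta|\le1/b$, consider the law whose density with respect to $F_0$ is proportional to $e^{\theta W}$. This density lies in $[e^{-2},e^2]$, so $e^{-2}\le\operatorname{Var}W\le C$.

Index these laws by $x=\E W$, restricted to $|x|\le3a$, where $a=1/(3e^2b)$. Write $v(x)=\operatorname{Var}W$ and $\mu(x)=\E X$. The third and fourth cumulants of $W$ are $O(b)$ and $O(b^2)$, whence $v'(x)=O(b)$ and $v''(x)=O(b^2)$. Both $W$ and $X-W$ are non-decreasing functions of $X$, so
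\[
1\le\mu'(x)=\operatorname{Cov}(X,W)/\operatorname{Var}W\le C .
\]
In particular, $|x|\le|\mu(x)|\le\frac12$. With the density bound and $K_0\ge e^22^\alpha$, this shows that all these laws belong to $\mathcal Q$. Moreover, $\E X^2-\E W^2\le Cb^{2-\alpha}=C\ep^2b^2$. Hence
\begin{equation}\label{Nx}
N\le N_x+Cb^2,\qquad\text{where }N_x=z^2v(x)/\ep^2 .
\end{equation}

\emph{Step 2: a tangent line.} Take any scheme with coverage at least $1-\delta$ on $\mathcal Q$. We may assume that its expected sample number is bounded on $\mathcal Q$. The function $G(r)=2\Phi(z\sqrt r)-1$ is strictly concave, and its tangent at $r=1$ is
\[
\ell(r)=1-\delta+z\varphi(z)(r-1).
\]
Thus $G\le\ell$ and $\ell(0)>0$. Choose integers $n_-<n_+$, both of exact order $\ep^{-2}$, such that $G(n_-/N_x)\le\ell(0)$ and $\ell(n_+/N_x)\ge1$ for all $x$. Extend the sample, if necessary, to size $\nu=\max(\bn,n_-)$. Then
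\begin{equation}\label{tangent}
G(\nu/N_x)\le\ell(\bn/N_x),\qquad\text{and}\qquad 1\le\ell(\bn/N_x)\ \text{ if }\nu>n_+ .
\end{equation}

Let $y$ be the average of $W$ over the extended sample, and let $\mathcal E=\{\nu\le n_+,\ |y|\le2a\}$. Give $x$ the uniform prior on $[-3a,3a]$, and put $p(x)=(1-x^2/a^2)_+^4$. We claim that
\begin{equation}\label{post}
\E\big[p(x)\big(\one_\cC-G(\nu/N_x)\big)\mid\text{data}\big]\le Ch^2\qquad\text{on }\mathcal E,
\end{equation}
where the data include any randomization.

\emph{Step 3: proof of \eqref{post}.} Whatever the stopping rule, the posterior density on $\mathcal E$ is proportional to $e^{-\nu I(x)}$, where $I(x)=\int_y^x(w-y)\,dw/v(w)$. Put $s=(x-y)\sqrt{\nu/v(y)}$. The range of $s$ contains $|s|\le1/(Ch)$. The bounds on $v,v',v''$ give
\[
s^2/C\le\nu I(x)\le Cs^2,\qquad \nu I(x)=s^2/2+\lambda s^3+O(h^2s^4),
\]
where $\lambda=O(h)$ does not depend on $s$. In particular, $\int e^{-\nu I}ds\ge1/C$, and
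\[
e^{-\nu I}=e^{-s^2/2}(1-\lambda s^3)+O\big(h^2(1+s^8)e^{-s^2/C}\big).
\]
Let $f$ be supported in $[-a,a]$, with $f^{(j)}=O(b^j)$ for $j=0,1,2$. Expanding $f$ at $y$, we obtain
\begin{equation}\label{laplace}
\frac{f(x)e^{-\nu I(x)}}{\sqrt{2\pi}}=\varphi(s)\Big[f(y)+f'(y)\sqrt{v(y)/\nu}\;s-f(y)\lambda s^3\Big]+r(s),\qquad\int_\R|r(s)|\,ds\le Ch^2 .
\end{equation}
The left side is taken to be zero outside the range of $s$.

Because $\mu'\ge1$, the set of $x$ for which $\cC$ occurs lies in an interval of length $2\ep$. In terms of $s$, this interval is $|s-s_0|<H$ for some $s_0$, where $H=z\sqrt{\nu/N_y}\in[1/C,C]$. Put $d=\min(|s_0|,1)$. For such $H$, differentiation in $s_0$ shows that
\[
\Pr\{|Z-s_0|<H\}\le G(\nu/N_y)-d^2/C,\qquad \big|\E[Z^j;|Z-s_0|<H]\big|\le Cd\quad(j=1,3).
\]
Also $p\le\sqrt p$ and $|p'|\le Cb\sqrt p$. With $f=p$, the integral of \eqref{laplace} over this interval is therefore at most
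\[
p(y)G(\nu/N_y)-p(y)d^2/C+Ch\sqrt{p(y)}\,d+Ch^2\le p(y)G(\nu/N_y)+O(h^2).
\]
With $f(x)=p(x)G(\nu/N_x)$, the integral of \eqref{laplace} over $\R$ is $p(y)G(\nu/N_y)+O(h^2)$. Subtracting and normalizing proves \eqref{post}.

\emph{Step 4: conclusion.} Sample averages form a reverse martingale. For $|x|\le a$, Doob's inequality gives
\[
\Pr\{|y|>2a\mid x\}\le\frac{v(x)}{n_-a^2}\le Ch^2 .
\]
Combining this with \eqref{tangent}, \eqref{post} and $\ell>0$ yields
\[
(1-\delta)\,\E p(x)\le\E[p(x)\one_\cC]\le\E[p(x)\,\ell(\bn/N_x)]+Ch^2 .
\]
Since $\E p(x)$ is a positive absolute constant, some $x$ satisfies $\E[\bn\mid x]\ge(1-Ch^2)N_x$. For this $x$, \eqref{Nx} gives $\E[\bn\mid x]-N\ge-Cb^2=-C\ep^{-4/\alpha}$. \qed

\begin{thebibliography}{99}

\bibitem{BS} R. R. Bahadur and L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, \emph{Ann. Math. Statist.} 27 (1956), 1115--1122.

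\bibitem{Bickel} P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, \emph{Ann. Statist.} 9 (1981), 1301--1309.

\bibitem{CRO} A. Cat\~ao, L. Resende and P. Orenstein, Improved concentration for mean estimators via shrinkage, arXiv:2512.12750.

\bibitem{Catoni} O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012), 1148--1185.

\bibitem{Chen} X. Chen, Asymptotically optimal sequential estimation of the mean based on inclusion principle, arXiv preprint, June 2013.

\bibitem{CM} Y. S. Chow and A. T. Martinsek, Bounded regret of a sequential procedure for estimation of the mean, \emph{Ann. Statist.} 10 (1982), 909--914.

\bibitem{CR} Y. S. Chow and H. Robbins, On the asymptotic theory of fixed-width sequential confidence intervals for the mean, \emph{Ann. Math. Statist.} 36 (1965), 457--462.

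\bibitem{Cover} T. M. Cover, On determining the irrationality of the mean of a random variable, \emph{Ann. Statist.} 1 (1973), 862--871.

\bibitem{DP} A. Dembo and Y. Peres, A topological criterion for hypothesis testing, \emph{Ann. Statist.} 22 (1994), 106--117.

\bibitem{DGG} A. Derumigny, L. Girard and Y. Guyonvarch, Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions, arXiv:2507.16776.

\bibitem{GHP} S. Gupta, S. B. Hopkins and E. Price, Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation, \emph{Proc. COLT} (2024); arXiv:2311.13010.

\bibitem{Hall} P. Hall, Asymptotic theory of triple sampling for sequential estimation of a mean, \emph{Ann. Statist.} 9 (1981), 1229--1238.

\bibitem{HMN} I. Hammouda, S. Minsker and M. Ndaoud, Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference, arXiv:2610.15799.

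\bibitem{HJLO} F. J. Hickernell, L. Jiang, Y. Liu and A. B. Owen, Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling, arXiv:1208.4318.

\bibitem{KNR} R. J. Kunsch, E. Novak and D. Rudolf, Solvable integration problems and optimal sample size selection, \emph{J. Complexity} 53 (2019); arXiv:1805.08637.

\bibitem{LV} J. C. H. Lee and P. Valiant, Optimal sub-Gaussian mean estimation in $\R$, \emph{Proc. FOCS} (2021).

\bibitem{Mart} A. T. Martinsek, Negative regret, optional stopping, and the elimination of outliers, \emph{J. Amer. Statist. Assoc.} 83 (1988), 160--163.

\bibitem{MD} N. Mukhopadhyay and S. Datta, On sequential fixed-width confidence intervals for the mean and second-order expansions of the associated coverage probabilities, \emph{Ann. Inst. Statist. Math.} 48 (1996), 497--507.

\bibitem{Nadas} A. N\'adas, An extension of a theorem of Chow and Robbins on sequential confidence intervals for the mean, \emph{Ann. Math. Statist.} 40 (1969), 667--671.

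\bibitem{RM} A. Ramdas and D. Martinez-Taboada, Gaussian-efficient nonasymptotic confidence sets for unbounded means, arXiv:2610.42058.

\bibitem{Simons} G. Simons, On the cost of not knowing the variance when making a fixed-width confidence interval for the mean, \emph{Ann. Math. Statist.} 39 (1968), 1946--1952.

\bibitem{SW} C. Stein and A. Wald, Sequential confidence intervals for the mean of a normal distribution with known variance, \emph{Ann. Math. Statist.} 18 (1947), 427--433.

\bibitem{Wood} M. Woodroofe, Second order approximations for sequential point and interval estimation, \emph{Ann. Statist.} 5 (1977), 984--995.

\end{thebibliography}

\end{document}
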